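# The Price of Confidence for Stochastic Greedy under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization through an unreliable greedy oracle. Each call returns an element, together with its marginal contribution, which is at least a random fraction $\xi$ of the best one available. Hassidim and Singer showed that with such an oracle greedy fails with exponentially small probability under a cardinality constraint, and with constant probability under a matroid constraint. We show how far the second result can be improved.

Fix the distribution of $\xi$, with mean $\mu>0$, and a target ratio $0<\rho<\mu/(1+\mu)$. Allow $T\ge k$ calls on a matroid of large rank $k$. We prove that failure probability $e^{-\Omega(T)}$ is attainable if and only if $1/\xi$ has a finite exponential moment. For a broad class of other distributions we find the optimal exponent, including its leading constant when $T/k\to\infty$. In that regime, if the oracle is exact with probability $p\in(0,1)$ and arbitrary otherwise, the optimal failure probability is
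$$(1-p)^{(1+o(1))\,T\ln\ln k/\ln k}.$$
The lower bound applies to all adaptive randomized algorithms, already for modular functions and partition matroids.

## 1. Introduction

This paper asks how much confidence can be extracted from unreliable greedy steps. For a function $f:2^N\to\mathbb R$, write $f_S(a)=f(S\cup\{a\})-f(S)$. The function is monotone submodular if these marginal contributions are nonnegative and can only decrease as $S$ grows. We assume $f(\emptyset)=0$. We maximize $f$ over an intersection $\mathcal F$ of $P$ matroids whose feasible sets have at most $k$ elements, and denote the optimum by $\mathrm{OPT}>0$.

The greedy algorithm has ratio $1/(P+1)$ for this problem (Fisher et al., 1978). If each step is only an $\alpha$-approximation, the ratio is $\alpha/(P+\alpha)$ (Goundan & Schulz, 2007; Calinescu et al., 2011).

Hassidim & Singer (2017) let the quality of each step be an independent draw $\xi\sim\mathcal D$ with mean $\mu$. Under a cardinality constraint they obtain a ratio close to $1-e^{-\mu}$ with probability $1-e^{-\Omega(k)}$. Under matroid constraints they obtain $\mu/(P+1)$ in expectation, and exhibit an instance on which one bad step destroys all the value. Keeping the best of several runs gives failure probability $e^{-\Omega(T/k)}$ with $T$ steps in total. We know of no better bound in this model, and of no lower bound for algorithms that may repeat or undo steps. Later work on noise under matroid constraints (Huang et al., 2022; Bhawalkar et al., 2025; Aggarwal, 2026) treats errors in function values, which is a different model.

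In noisy computation, confidence often costs much less than plain repetition suggests (Feige et al., 1994). One might therefore hope that a more careful algorithm removes the difference between the two constraints.

*Under matroid constraints, how small can the failure probability be after $T$ unreliable greedy steps?*

### 1.1. Our results

A **call** specifies a set $S$ and a nonempty set $X\subseteq N\setminus S$. The oracle draws a fresh $\xi\sim\mathcal D$ in $[0,1]$ and returns an element $a\in X$ with
$$f_S(a)\ge \xi\max_{x\in X}f_S(x),$$
together with the number $f_S(a)$. An adversary, who sees the past and the current draw, chooses among the legal answers. The algorithm knows $\mathcal F$, learns about $f$ through calls, and outputs a feasible set. It **fails** if this set has value below $\rho\,\mathrm{OPT}$.

Reporting $f_S(a)$ is an addition to the model of Hassidim and Singer, and some such feedback is needed. Take a rank-one matroid on two elements of values $0$ and $1$, and suppose $\Pr[\xi=0]\ge1/2$. An oracle that reports no values can then make its answers uniformly random.

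Let $e^{-\mathcal E(k,T)}$ be the infimum, over randomized algorithms making at most $T$ calls, of the worst-case failure probability. Throughout, $\mathcal D$, $P$ and $\rho\in(0,1)$ are fixed and $\mu>0$. Asymptotics are for $k\to\infty$, uniformly in $T\ge k$. Define
$$\ell(t)=-\ln\Pr[\xi\le 1/t]\qquad(t>0).$$
This function is nondecreasing and vanishes on $(0,1]$. We say that $\mathcal D$ has **type** $(c,\beta)$, where $c>0$ and $\beta\ge0$, if $\ell(t)=(c+o(1))(\ln t)^\beta$ as $t\to\infty$.

For every $\rho<\mu/(P+\mu)$ we prove the following.

- **The optimal exponent.** If $\mathcal D$ has type $(c,\beta)$ and $T/k\to\infty$, then
$$\mathcal E(k,T)=\Big(\frac{c}{\beta+1}+o(1)\Big)\frac{T(\ln\ln k)^{\beta+1}}{\ln k}.\tag{1}$$
Up to constant factors this holds for all $T\ge k$. The algorithm consists of two greedy passes. The impossibility result also covers algorithms with polynomially many exact value queries, on ground sets of size polynomial in $k$ and $T$.

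- **Exponentially high probability.** For an arbitrary $\mathcal D$, we have $\mathcal E(k,T)=\Omega(T)$ if $\mathbb E[e^{s/\xi}]<\infty$ for some $s>0$. Otherwise $\mathcal E(k,T)=o(T)$.

- **A single pass.** For an arbitrary $\mathcal D$, one greedy pass that repeats its calls achieves exponent $\Omega(T/\ln k)$. This is optimal among single passes whenever $0$ is in the support of $\mathcal D$. In particular, one pass cannot attain (1).

### 1.2. Applications

- **Monte Carlo selection.** A subroutine that finds the best element with probability $p\in(0,1)$ has type $(c,0)$, with $c=\ln\frac1{1-p}$. Reaching failure probability $e^{-k}$ under matroid constraints then takes $(1+o(1))\,k\ln k/(c\ln\ln k)$ calls. Independent runs use order $k^2$ calls, while $O(k)$ calls suffice under a cardinality constraint.

- **Uniform noise.** The uniform distribution on $[0,1]$, which appears in the experiments of Hassidim and Singer, has type $(1,1)$. With only the $k$ calls of their algorithm, the optimal failure probability is $\exp(-\Theta(k(\ln\ln k)^2/\ln k))$.

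### 1.3. Organization of the paper

Section 2 treats a single pass and develops the basic tools. Section 3 proves (1) and contains the general lower bound, Theorem 7. Section 4 proves the exponential moment criterion.

## 2. A Single Pass

A **pass of depth** $d\le k$ starts from $S_0=\emptyset$. At step $j=1,\dots,d$, let
$$X_j=\{x\notin S_{j-1}:S_{j-1}\cup\{x\}\in\mathcal F\},\qquad M_j=\max_{x\in X_j}f_{S_{j-1}}(x).$$
The pass makes $n_j\ge1$ calls on $(S_{j-1},X_j)$ and adds the best element returned. We write $g_j$ for its gain. If $X_j$ is empty, the step does nothing and $M_j=g_j=0$. The sequence $M_j$ is nonincreasing.

Let the $t$-th call of step $j$ use the entry $\xi_{j,t}$ of an i.i.d. array, and put $\zeta_j(n)=\max_{t\le n}\xi_{j,t}$. Then $g_j\ge\zeta_j(n)M_j$ for every $n\le n_j$. We also write
$$\bar M_j=\min\{M_j,\mathrm{OPT}/j\},\qquad L=1+\ln k.$$

### 2.1. Upper bound

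The first lemma is the charging argument of Fisher et al. (1978), with an added truncation.

**Lemma 1.** *Every pass of depth $d$ satisfies*
$$\mathrm{OPT}\le f(S_d)+\frac{Pk}{d}\sum_{j\le d}\bar M_j.$$

*Proof.* If $M_j>\mathrm{OPT}/j$ for some $j$, then $\bar M_i\ge\mathrm{OPT}/j$ for all $i\le j$, and the sum is already at least $\mathrm{OPT}$. So assume that $\bar M_j=M_j$ for all $j$.

Let $O$ be optimal. For $o\in O$, let $t(o)$ be the largest $j\le d$ with $o\in X_j$. By monotonicity and submodularity,
$$\mathrm{OPT}\le f(S_d)+\sum_{o\in O}M_{t(o)}.$$
If $t(o)\le j<d$, then $S_j$ spans $o$ in one of the matroids. Each of these $P$ spans contains at most $j$ elements of $O$. Since also $|O|\le k$, for every $j\le d$ at most $(Pk/d)j$ elements have $t(o)\le j$. As $M_j$ is nonnegative and nonincreasing, summation by parts completes the proof. □

**Lemma 2.** *Let $\kappa>0$. Suppose that $x_j\ge0$ and the integer $\nu_j\ge1$ are determined before step $j$, and that $x_j\le\kappa\nu_j$. Then for $\varepsilon\in(0,1)$ and $\lambda>0$,*
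$$\Pr\Big[\sum_jx_j\zeta_j(\nu_j)<(1-\varepsilon)\mu\sum_jx_j-\lambda\Big]\le e^{-2\varepsilon\lambda/\kappa}.$$

*Proof.* For $0\le u\le2\varepsilon$ we have
$$\mathbb E e^{-u\xi}\le1-u\mu+u^2\mu/2\le e^{-(1-\varepsilon)\mu u}.$$
Put $s=2\varepsilon/\kappa$ and take $u=sx_j/\nu_j$. A maximum is at least an average, so
$$\mathbb E\big[e^{-sx_j\zeta_j(\nu_j)}\mid\text{past}\big]\le e^{-(1-\varepsilon)\mu sx_j}.$$
Hence $\exp\big(s\sum_jx_j((1-\varepsilon)\mu-\zeta_j(\nu_j))\big)$ has expectation at most $1$. Apply Markov's inequality. □

Taking a single step, with $x_1=1$, $\kappa=1/n$, $\varepsilon=1/2$ and $\lambda=\mu/4$, gives
$$\Pr[\zeta_1(n)<\mu/4]\le e^{-\mu n/4}.\tag{2}$$

**Parameters.** Given $\rho<\mu/(P+\mu)$, fix $\theta\in(0,1)$ with $\rho<\theta\mu/(P+\theta\mu)$. Then fix $\varepsilon\in(0,1)$ with
$$\rho\le\frac{(1-\varepsilon)\theta\mu-\varepsilon P}{P+(1-\varepsilon)\theta\mu}.$$
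From now on $d=\lceil\theta k\rceil$, so $T-d=\Theta(T)$. Lemma 1 gives $\sum_j\bar M_j\ge(\theta/P)(\mathrm{OPT}-f(S_d))$. Therefore a pass of depth $d$ succeeds whenever
$$f(S_d)\ge(1-\varepsilon)\mu\sum_{j\le d}\bar M_j-\varepsilon\,\mathrm{OPT}.\tag{3}$$

We first spread the spare calls harmonically, as is done in fixed-budget best-arm identification (Audibert et al., 2010).

**Theorem 3.** *Let $\rho<\mu/(P+\mu)$ and $r=(T-d)/L>0$. The pass of depth $d$ with $n_j=\lceil r/j\rceil$ makes at most $T$ calls and fails with probability at most $e^{-2\varepsilon^2r}=e^{-\Omega(T/\ln k)}$.*

*Proof.* There are at most $d+rL=T$ calls. Since $\bar M_j\le(\mathrm{OPT}/r)\,n_j$, Lemma 2 with $x_j=\bar M_j$ and $\lambda=\varepsilon\,\mathrm{OPT}$ gives (3) with the stated probability. □

### 2.2. Tight lower bound

**Claim 4.** *Suppose that $0$ is in the support of $\mathcal D$. Consider any single pass with at most $T$ calls, whose depth and numbers $n_j$ may be adaptive and random. It fails with probability $e^{-O(T/\ln k)}$ on some modular function over a partition matroid of rank at most $k$.*

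*Proof.* Fix an integer $z>2/\rho$, and let $m$ be the largest integer with $z^{2m}\le k$. For $0\le i<m$, part $i$ has capacity $z^{2i}$ and contains $z^{2i}$ plain and $z^{2i}$ spare elements. In the reference instance every element of part $i$ has weight $z^{-i}$. The reference oracle returns the first available plain element of the lowest part that is not full.

For $1\le i<m$, instance $i$ raises the weights of the spare elements of part $i$ to $z^{1-i}$ and gives all higher parts weight $0$. Its oracle returns the reference answer when this is available and legal, and a maximizer otherwise.

Fix the algorithm's coins. Let $T_i$ count the calls of the reference run made while $i$ is the lowest part that is not full. In instance $i$, the reference answers to earlier calls are exact, and each of these $T_i$ answers is legal if $\xi\le1/z$. So with probability at least $e^{-T_i\ell(z)}$, the two runs agree until part $i$ is full or the pass ends. The output then has value at most $\sum_{h\le i}z^h<2z^i$, while $\mathrm{OPT}\ge z^{i+1}$.

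We have $\sum_iT_i\le T$ and $\ell(z)<\infty$. By Jensen's inequality, the failure probability averaged over $i$ and the coins is at least $e^{-T\ell(z)/(m-1)}$. □

## 3. General Algorithms

The adversary of Claim 4 wins because a single pass cannot tell whether its current gains will matter in the end. A very rough estimate of $\mathrm{OPT}$ removes this difficulty. We first give the resulting algorithm and then show that its exponent cannot be improved.

### 3.1. Upper bound

The algorithm spends extra calls after any window of steps in which its value grew noticeably. To avoid these calls, the adversary must suppress the gains from step $j/R$ to step $j$, where $R$ is almost $\ln k$. The next lemma bounds the probability that it can do so. Let
$$\varphi(t)=-\ln\mathbb Ee^{-t\xi},\qquad\Psi(R)=\int_0^R\frac{\varphi(t)}t\,dt.$$

**Lemma 5.** *For $r>0$, $R\ge2$ and an integer $j>R$,*
$$\Pr\Big[\sum_{j/R\le i<j}\zeta_i(\lceil r/i\rceil)\le\frac jR\Big]\le e^{-r(\Psi(R)-3)}.$$
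*If $\mathcal D$ has type $(c,\beta)$, then $\Psi(R)\ge\big(\frac c{\beta+1}-o(1)\big)(\ln R)^{\beta+1}$ as $R\to\infty$.*

*Proof.* The function $\varphi$ is concave and $0\le\varphi(t)\le t$, so $\varphi(t)/t$ is nonincreasing. Put $s=rR/j$ and $n=\lceil r/i\rceil$. Bounding the maximum from below by the average,
$$\mathbb Ee^{-s\zeta_i(n)}\le e^{-n\varphi(s/n)}\le e^{-(r/i)\varphi(Ri/j)}.$$
By independence and Markov's inequality, the probability in question is at most $\exp\big(r-r\sum_i\varphi(Ri/j)/i\big)$. The summand is nonincreasing in $i$, and $\lceil j/R\rceil\le2j/R$. The sum is therefore at least
$$\int_{2j/R}^j\frac{\varphi(Rx/j)}x\,dx=\Psi(R)-\Psi(2)\ge\Psi(R)-2.$$

For the second statement, fix $\eta\in(0,1)$ and note that $\mathbb Ee^{-t\xi}\le e^{-\ell(t^{1-\eta})}+e^{-t^\eta}$. The second term is negligible compared with the first. Thus $\varphi(t)\ge(c(1-\eta)^\beta-o(1))(\ln t)^\beta$. Integrate and let $\eta\to0$. □

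The algorithm is defined for sufficiently large $k$, with parameters
$$H=e^{\sqrt{\ln L}},\qquad R=\frac L{H^3},\qquad A=2RH,\qquad r=\Big(1-\frac1{\sqrt{\ln L}}\Big)\frac{T-d}L,\qquad r_0=\frac r{\ln L}.$$
Note that $H$ grows faster than every power of $\ln L$, and that $\ln R\sim\ln\ln k$.

---

**Algorithm 1** GUARDED-GREEDY

1. Run a pass of depth $\lceil k/L\rceil$, with $n_1=\lceil Hr\rceil$ and $n_j=\lceil r_0/j\rceil$ for $j>1$. Let $G$ be its value.
2. Run a new pass of depth $d$, writing $V_j=G+f(S_{j-1})$.
   - Step $j$ is *guarded* if $j\le R$ or $V_j\ge(1+1/A)V_{\lceil j/R\rceil}$.
   - Use $n_j=\lceil Hr/j\rceil$ at guarded steps and $n_j=\lceil r/j\rceil$ at all others.
3. Output $S_d$. If the budget of $T$ calls runs out earlier, output the current set.

---

**Theorem 6.** *Let $\mathcal D$ have type $(c,\beta)$, let $\theta\in(0,1)$, and let $\rho<\theta\mu/(P+\theta\mu)$. With $T\ge k$ calls, GUARDED-GREEDY fails with probability at most*
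$$\exp\Big(-\Big(\frac c{\beta+1}-o(1)\Big)\frac{(T-\theta k)(\ln\ln k)^{\beta+1}}{\ln k}\Big).$$

*Proof.* We analyze the algorithm without the cutoff at $T$ calls. We show that, outside a few bad events, it respects the budget and satisfies (3).

**The estimate.** Consider the first pass, and put $R_0=e^{(\ln L)^3}$. By (2) and Lemma 5, except with probability
$$e^{-\mu Hr/4}+ke^{-r_0(\Psi(R_0)-3)}\le e^{-\Omega(r(\ln L)^{3\beta+2})},\tag{4}$$
we have $\zeta_1(n_1)\ge\mu/4$, and $\sum_{i<j}\zeta_i(n_i)>j/R_0$ for every step $j>R_0$.

On this event $G\ge\mu jM_j/(4R_0)$ for every step $j$. This follows from the first inequality when $j\le R_0$, and from the second otherwise. Summing gives $\sum_jM_j\le4R_0LG/\mu$, so Lemma 1 yields $\mathrm{OPT}\le(1+4PR_0L^2/\mu)G$. In particular $G>0$ and
$$\ln(1+\mathrm{OPT}/G)=O((\ln L)^3).\tag{5}$$
Condition on such a first pass. All notation below refers to the second pass, whose draws are fresh.

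**The budget.** Let $\Delta_i=\ln(V_{i+1}/V_i)\ge0$. By (5), $\sum_i\Delta_i=O((\ln L)^3)$. A guarded step $j>R$ has $\sum_{j/R\le i<j}\Delta_i\ge1/(2A)$. Exchanging the order of summation,
$$\sum_{j\text{ guarded}}\frac1j\le1+\ln R+2A\sum_i\Delta_i\sum_{i<j\le Ri}\frac1j=O\big(RH(\ln L)^4\big).$$
The second pass therefore makes at most $d+rL+O(rL(\ln L)^4/H)$ calls. The first pass makes $O(T/\ln L)$ calls. For large $k$ the total is at most
$$T-\frac{T-d}{\sqrt{\ln L}}+O\Big(\frac T{\ln L}\Big)\le T.$$

**The value.** By Lemma 5, except with probability
$$ke^{-r(\Psi(R)-3)},\tag{6}$$
every $j$ with $R<j\le d$ satisfies $\sum_{j/R\le i<j}\zeta_i(\lceil r/i\rceil)>j/R$. Recall that $n_i\ge\lceil r/i\rceil$ and that $M_i\ge M_j$ for $i<j$. So on this event every unguarded step satisfies
$$\frac{jM_j}R\le V_j-V_{\lceil j/R\rceil}\le\frac{V_{\lceil j/R\rceil}}{A}\le\frac{2\,\mathrm{OPT}}A.$$
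That is, $M_j\le\mathrm{OPT}/(Hj)$.

Let $\kappa=\mathrm{OPT}/(Hr)$. We have just shown that $\bar M_j\le\kappa n_j$ at unguarded steps. The same holds at guarded steps, because $\bar M_j\le\mathrm{OPT}/j$.

Now apply Lemma 2, without conditioning on this event, to $x_j=\min\{\bar M_j,\kappa n_j\}$, $\nu_j=n_j$ and $\lambda=\varepsilon\,\mathrm{OPT}$. Its exceptional probability is at most
$$e^{-2\varepsilon^2Hr}.\tag{7}$$
Outside the events bounded in (6) and (7), we have $x_j=\bar M_j$ for all $j$, and (3) follows.

Finally, $r\sim(T-\theta k)/\ln k$ and $\ln k=o(r)$. By Lemma 5, (6) is within the claimed bound. The exponents in (4) and (7) are of larger order than the claimed one. □

### 3.2. Tight lower bound

The construction has $m$ parts of equal total value and geometrically increasing capacities. One part hides elements that are $R$ times heavier than its other elements. A call can expose them only if it offers no ordinary element that is at least as heavy. Each call therefore tests only a few consecutive parts.

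The comparison with a single reference run follows lower bounds for best-arm identification (Carpentier & Locatelli, 2016). Truncating a function so that large value queries reveal nothing is also a standard device; see Svitkina & Fleischer (2011).

**Theorem 7.** *Let $\mathcal D$ be arbitrary, and let $z\ge2$, $m\ge1$, $R>m/\rho$ and $k\ge z^m$ be integers. Consider a randomized algorithm that makes at most $T$ calls and at most $Q$ exact value queries, on arbitrary sets. There are a monotone submodular function, a partition matroid of rank $k$ on at most $k+2mRk^2(T+Q+1)$ elements, and an oracle, on which it fails with probability at least*
$$\frac12\exp\Big(-\frac Tm\sum_{t\ge0}\ell(R/z^t)\Big).$$
*If $Q=0$, the function can be taken to be modular.*

*Proof.* **The instances.** Take parts $N_0,\dots,N_{m-1}$, each of size $n=2Rk^2(T+Q+1)$, where $N_i$ has capacity $z^i$. Add unconstrained elements of value zero to bring the rank to $k$. The reference function is
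$$f^0(S)=\sum_{i<m}\min\{R,\ z^{-i}|S\cap N_i|\}.$$
For $B\subseteq N_i$ with $|B|=z^i$, obtain $f^{i,B}$ by replacing the $i$-th term with
$$\min\{R,\ z^{-i}|(S\cap N_i)\setminus B|+Rz^{-i}|S\cap B|\}.$$
These functions are monotone and submodular. The set $B$ is feasible and $f^{i,B}(B)=R$. Every feasible set disjoint from $B$ has value at most $m<\rho R$.

The *reference answer* to a call is the first maximizer under $f^0$, in a fixed order. The oracle for $f^{i,B}$ returns the reference answer when it is legal, and a true maximizer otherwise.

**The reference run.** Fix the algorithm's coins and run it on $f^0$ with reference answers. Call a set $S$ *small in part $i$* if $|S\cap N_i|<Rz^i$. Let $U_i$ consist of the elements of $N_i$ that

- are returned by a call,
- belong to the output, or
- belong to a set that is small in part $i$ and is either the first argument of a call or the subject of a value query.

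Then $|U_i|\le Rk(T+Q+1)$. A uniformly random $B\subseteq N_i$ of size $z^i\le k$ thus avoids $U_i$ with probability at least $1/2$. Fix such a $B$.

**Reproducing the run.** Every value query of the reference run has the same answer under $f^{i,B}$. Indeed, either the queried set avoids $B$, or the $i$-th term equals $R$ under both functions.

Next consider a call $(S,X)$ of the reference run, and let $u$ be the reference marginal of its answer. Then $u\in\{0,1,z^{-1},\dots,z^{-(m-1)}\}$. If $S$ is not small in part $i$, all marginals agree under the two functions. If it is small, they differ only on $B$, where they rise from $z^{-i}$ to at most $Rz^{-i}$. In both cases the reference answer, which lies outside $B$, keeps its marginal $u$. There are now two possibilities.

- If $u<z^{-i}$, no marginal in $X$ changes, and the reference answer is always legal.
- If $u=z^{-h}$ with $h\le i$, the new maximum is at most $\max\{u,Rz^{-i}\}$. The reference answer is legal whenever $\xi\le z^{i-h}/R$, which has probability $e^{-\ell(R/z^{i-h})}$.

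Charge the call $0$ in the first case and $\ell(R/z^{i-h})$ in the second. Let $C_i$ be the total charge, which does not depend on $B$. The draws are independent, so with probability at least $e^{-C_i}$ the run on $f^{i,B}$ equals the reference run. Its output then avoids $B$, and the algorithm fails.

**Averaging.** Summed over all $i$, the charges of one call are at most $\Lambda=\sum_{t\ge0}\ell(R/z^t)$. Hence $\sum_iC_i\le T\Lambda$. For uniformly random $i$ and $B$, Jensen's inequality bounds the failure probability from below by
$$\frac1{2m}\sum_ie^{-C_i}\ge\frac12e^{-T\Lambda/m}.$$
This remains true after averaging over the coins, so some pair $(i,B)$ attains the bound.

If $Q=0$, remove the truncation at $R$ from all functions. They become modular, and the analysis given for small sets applies to every call. □

Let $\alpha\ge\mu$ be the largest point in the support of $\mathcal D$.

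**Theorem 8.** *Let $\mathcal D$ have type $(c,\beta)$. If $\rho<\mu/(P+\mu)$ and $T\ge k$, then*
$$\mathcal E(k,T)=\Theta\big(T(\ln\ln k)^{\beta+1}/\ln k\big).$$
*If $T/k\to\infty$, then (1) holds for every $\rho<\alpha/(P+\alpha)$.*

*Proof.* Apply Theorem 7 with $z=2$, $m=\lfloor\log_2k\rfloor$ and $R=\lfloor m/\rho\rfloor+1$. Monotonicity gives $\ell(y)\ln2\le\int_y^{2y}\ell(x)\,dx/x$. Therefore
$$\frac1m\sum_{t\ge0}\ell(R/2^t)\le\frac1{m\ln2}\int_1^{2R}\frac{\ell(x)}x\,dx=\Big(\frac c{\beta+1}+o(1)\Big)\frac{(\ln\ln k)^{\beta+1}}{\ln k}.$$
This bounds $\mathcal E$ from above in both statements. Theorem 6 completes the first statement.

For the second, the mean $\mu_b$ of the maximum of $b$ draws tends to $\alpha$. Fix $b$ with $\rho<\mu_b/(P+\mu_b)$. Keeping the best answer of $b$ identical calls simulates one call to an oracle of mean $\mu_b$ and type $(bc,\beta)$. Apply Theorem 6 with $\lfloor T/b\rfloor$ simulated calls. The factors of $b$ cancel, and $\theta k=o(T)$. □

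## 4. Exponentially High Probability

We now identify the distributions for which the exponential confidence of the cardinality case can be recovered under matroid constraints. We use the convention $1/0=\infty$.

**Theorem 9.** *Let $\rho<\mu/(P+\mu)$ and $T\ge k$. If $\mathbb E[e^{s/\xi}]<\infty$ for some $s>0$, then $\mathcal E(k,T)=\Omega(T)$. Otherwise $\mathcal E(k,T)=o(T)$.*

### 4.1. Upper bound

Assume that $\mathbb E[e^{s/\xi}]<\infty$, so that $\xi>0$ almost surely. For i.i.d. draws $\xi_1,\xi_2,\dots$, the Chernoff bound gives a constant $C$ with
$$\Pr\Big[\sum_{t\le3b}\xi_t^{-1}>Cb\Big]\le e^{-b}\quad\text{for all integers }b\ge1.\tag{8}$$
By dominated convergence, $\mathbb E\exp(s\xi^{-1}\mathbf 1[\xi<1/K])\to1$ as $K\to\infty$. So for every $\eta>0$ there is a constant $K$ with
$$\Pr\Big[\sum_{t\le T}\xi_t^{-1}\mathbf 1[\xi_t<1/K]>\eta T\Big]\le e^{-s\eta T/2}.\tag{9}$$
We apply these bounds to the draws of a pass, listed in order of use.

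A pass runs **at rate $y$** if each step keeps calling until its number of calls is at least $y$ times the best gain seen in that step. Every step with $X_j\ne\emptyset$ then satisfies
$$yg_j\le n_j\le1+yg_j,\qquad yM_j\le\sum_{t\le n_j}\xi_{j,t}^{-1}.\tag{10}$$
The first two inequalities come from the stopping rule. The last is trivial if $M_j=0$, and otherwise follows from $\xi_{j,t}^{-1}\ge M_j/g_j\ge yM_j/n_j$.

Choosing the right rate requires a constant-factor estimate of $\mathrm{OPT}$.

**Lemma 10.** *Assume the moment condition. For every $\gamma\in(0,1)$ there are a constant $C_1$ and an algorithm that makes at most $\gamma T$ calls and, with probability $1-e^{-\Omega(T)}$, finds a number $G\in[\mathrm{OPT}/C_1,\mathrm{OPT}]$.*

*Proof.* The number $G$ will always be the value of a feasible set. Initially it is the best gain in $\lfloor\gamma T/2\rfloor$ calls on $(\emptyset,X_1)$. By (2), this is at least $\mu\,\mathrm{OPT}/(4k)$ except with probability $e^{-\Omega(T)}$. Condition on that event.

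A *trial of size $b$* is a pass of depth $\min\{b,k\}$ at rate $b/G$. It halts with success as soon as an answer gives a set of value at least $2G$. Before its last call, all values seen are below $2G$, so the stopping rule limits it to $b+(b/G)\cdot2G=3b$ calls.

A *stage* runs trials of sizes $1,2,4,\dots$ until one succeeds, and then replaces $G$ by the value found. The algorithm runs stages until its budget is spent. Ignore this cutoff, and consider only the stages that begin with $G<\mathrm{OPT}/C_1$. There are at most $J=O(\ln k)$ of them. It suffices to show that they use at most $\gamma T/2$ calls with probability $1-e^{-\Omega(T)}$.

Suppose that a trial fails and the event in (8) does not occur. Then (10) gives $\sum_jM_j\le CG$, and Lemma 1 gives
$$\mathrm{OPT}\le2G+PC(1+k/b)G.$$
Take $C_1\ge2(2+PC)$. This inequality is then false when $b\ge b(G):=2PCkG/\mathrm{OPT}$. So a trial of size $b\ge b(G)$ fails with probability at most $e^{-b}$.

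The failed trials of size below $b(G)$ have total size at most $2b(G)$ in each stage. Since $G$ at least doubles between stages, their total size over the stages considered is at most $8PCk/C_1$.

Let $F$ be the total size of the other failed trials of one stage. If the last of them has size $b$, then $F\le2b$. Hence, conditionally on earlier stages,
$$\mathbb Ee^{F/4}\le1+\sum_{b\ge1}e^{-b/2}<3.$$
The sum of $F$ over the stages considered thus exceeds $\gamma T/24$ with probability at most $3^Je^{-\gamma T/96}=e^{-\Omega(T)}$.

The size of a successful trial is one more than the total size of the failed trials in its stage. The number of calls is therefore at most $3J+48PCk/C_1+\gamma T/4$. This is at most $\gamma T/2$ for large $C_1$ and $k$. □

*Proof of the first part of Theorem 9.* Apply Lemma 10 with $\gamma=(1-\theta)/3$, and condition on its success. Run a pass of depth $d$ at rate $y=\gamma T/(C_1G)$, stopping if the budget runs out. Then
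$$\gamma T/C_1\le y\,\mathrm{OPT}\le\gamma T.$$
By (10), the total number of calls is at most $d+2\gamma T\le T$, so the pass is completed.

Take $K$ from (9) with $\eta=\varepsilon\gamma/(2C_1)$. Put $\nu_j=\max\{1,\lceil yM_j/K\rceil\}$, which is determined before step $j$. Lemma 2 with $\kappa=K/y$ shows that, except with probability $e^{-\Omega(T)}$,
$$\sum_jM_j\zeta_j(\nu_j)\ge(1-\varepsilon)\mu\sum_jM_j-\varepsilon\,\mathrm{OPT}/2.\tag{11}$$

Call a step *short* if $M_j>0$ and $n_j<\nu_j$. Every other step has $g_j\ge M_j\zeta_j(\nu_j)$. A short step has $n_j<yM_j/K$, so each draw that it uses satisfies
$$\xi_{j,t}\le g_j/M_j\le n_j/(yM_j)<1/K.$$
By (9) and (10), except with probability $e^{-\Omega(T)}$,
$$\sum_{j\text{ short}}M_j\le\eta T/y\le\varepsilon\,\mathrm{OPT}/2.$$
Subtracting this from (11) and using $M_j\ge\bar M_j$ gives (3). □

### 4.2. Lower bound

*Proof of the second part of Theorem 9.* Suppose that $1/\xi$ has no finite exponential moment. Then $\liminf\ell(R)/R=0$ as $R\to\infty$ along the integers, since otherwise $\Pr[1/\xi\ge R]$ would decay exponentially.

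For an integer $R\ge2/\rho$, apply Theorem 7 with $z=R$ and $m=\lceil\rho R\rceil-1\ge\rho R/2$. All terms of the sum with $t\ge1$ vanish. So for all $k\ge R^m$,
$$\mathcal E(k,T)\le\ln2+\frac{2\ell(R)}{\rho R}\,T.$$
The coefficient of $T$ can be made arbitrarily small by the choice of $R$. □
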